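\documentclass[12pt]{article}
\usepackage{amsmath, amssymb, amsthm, titlesec}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}
\titlelabel{\thetitle.\quad}

\newcommand{\vect}[1]{\mathbf{#1}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\norm}[1]{\left\lVert#1\right\rVert}
\newcommand{\qu}{\mathrm{quad}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{question}[theorem]{Question}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\begin{document}
\begin{center}
{\Large \textbf{Arbitrage-Freeness Follows from a Single Identity}}

\vspace{.2cm}
Claude. Autonomous unpublished manuscript
\end{center}

\begin{abstract}
We revisit the problem of paying several experts for probabilistic forecasts so that honesty is strictly optimal for each of them and no coalition can make a riskless profit by misreporting. Neyman and Roughgarden solved it with a one-parameter family of contract functions. We give a short proof of their theorem, covering any number of experts and outcomes and both of their parameter ranges at once. For each deviation by a coalition, we write down weights on the outcomes, all of one sign, under which the coalition's gains sum to exactly zero. The same computation determines precisely which members of the family are arbitrage-free.
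\end{abstract}

\section{Introduction}
Suppose that a principal asks two experts how likely a river is to flood, and pays each of them by Brier's quadratic scoring rule \cite{brier}. An expert who gave probability $p$ to the outcome that occurred then receives $1 - 2(1 - p)^2$. Each expert, acting alone, does best in expectation by being honest. Together they can do better. If they believe $20\%$ and $80\%$, then honesty earns them a total of $0.64$ whether or not there is a flood, while reporting $50\%$ apiece earns them a total of $1$.

This kind of collusion was noticed by French \cite{french}. Chun and Shachter \cite{cs} named it \emph{arbitrage}, and asked whether it can be prevented by letting each payment depend on all of the reports. Neyman and Roughgarden \cite{nr} showed that it can. With $m$ experts and $n$ outcomes, their payment scheme has a real parameter $\alpha$, and their theorem states that it is strictly proper and arbitrage-free whenever $\alpha < 0$ or $\alpha \ge 2(m - 1)^2 n$.

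We give a simpler proof of this theorem. The original argument locates an outcome under which the coalition loses, which takes a different choice of outcome and a different chain of estimates for each range of $\alpha$. We neither locate such an outcome nor estimate any gain. We show instead that the gains $G_1, \dots, G_n$ of a coalition of two or more experts satisfy
\[\sum_j z_j G_j = 0\]
for explicit weights $z_j$. This identity holds for every $\alpha$. The hypothesis on $\alpha$ is used only to see that the weights are all positive or all negative, which rules out arbitrage.

As a by-product we find the exact range of parameters: for $m \ge 3$, the scheme is arbitrage-free if and only if $\alpha < 0$ or $\alpha \ge 2m(m - 2)n$.

\section{Related Work}
The contract functions studied here, and Theorem~\ref{thm:main}, are due to Neyman and Roughgarden \cite[Theorem 4.1]{nr}; see also Neyman's thesis \cite[Chapter 4]{neyman}. After a warm-up with two outcomes, they prove the general case \cite[Appendix A]{nr} by expanding a coalition's total reward in coordinates. For negative $\alpha$ they take the outcome whose total reported probability rises the most, and bound the gain under that outcome term by term. For large $\alpha$ they take the outcome whose total falls the most, and use a second set of bounds. We are not aware of a different proof in the literature. We keep their central observation, that a difference of squares makes a coalition's reward depend on its reports only through their sum, and we rederive it in vector form. Our contribution is the choice of weights, which replaces both sets of bounds.

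Freeman et al.\ \cite{fppw} had earlier prevented arbitrage either by keeping reports away from $0$ and $1$ or by weakening strict properness. More recently, Edwards \cite{edwards} proposed randomized mechanisms aimed at the notion of \emph{expected arbitrage} from \cite[\S5]{nr}. That paper cites the theorem of Neyman and Roughgarden but does not reprove it.

Excluding arbitrage by putting positive weights on outcomes is a classical idea. In finance the weights are called state prices or risk-neutral probabilities, and the argument is the easy direction of the fundamental theorem of asset pricing. Nau and McCardle \cite{nm} discuss the principle across decision theory, games and markets. We need only the elementary form given in Remark~\ref{rem:weights}.

\section{Preliminaries}
We follow the notation of \cite{nr}. There are $m \ge 2$ experts and $n \ge 2$ outcomes, and $\Delta_n \subseteq \RR^n$ is the set of probability distributions on the outcomes. We write $\delta_j$ for the $j$-th standard basis vector, $\vect{1}$ for the all-ones vector, and $\norm{\cdot}$ for the Euclidean norm.

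\paragraph{Scoring rules} Under outcome $j$, the \emph{quadratic scoring rule} gives a report $\vect{p} \in \Delta_n$ the score
\[s_\qu(\vect{p}; j) = 1 - \norm{\vect{p} - \delta_j}^2.\]
For an expert with belief $\vect{b}$, the expected score is $\sum_j b_j s_\qu(\vect{p}; j) = \norm{\vect{b}}^2 - \norm{\vect{p} - \vect{b}}^2$. Its only maximizer is $\vect{p} = \vect{b}$; that is, the rule is \emph{strictly proper}.

\paragraph{Contract functions} A \emph{contract function} $\Pi$ specifies a payment $\Pi_i(\vect{P}; j) \in \RR$ to each expert $i$, given the reports $\vect{P} = (\vect{p}_1, \dots, \vect{p}_m) \in (\Delta_n)^m$ and the outcome $j$. It is \emph{strictly proper} if, for every expert $i$, belief $\vect{b} \in \Delta_n$ and choice of the other reports, $\vect{p}_i = \vect{b}$ is the only maximizer of $\sum_j b_j \Pi_i(\vect{P}; j)$.

A \emph{deviation} by a coalition $C \subseteq [m]$ is a pair of report profiles $\vect{P} \neq \vect{Q}$ that agree outside $C$. Its \emph{gain} under outcome $j$ is
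\[G_j = \sum_{i \in C} \big(\Pi_i(\vect{Q}; j) - \Pi_i(\vect{P}; j)\big).\]
The deviation is an \emph{arbitrage} if every $G_j$ is nonnegative and some $G_j$ is positive. If no deviation is an arbitrage, then $\Pi$ is \emph{arbitrage-free}.

\begin{remark} \label{rem:weights}
Suppose that $\sum_j z_j G_j = 0$, where $z_1, \dots, z_n$ are all positive or all negative. Then the deviation is not an arbitrage, because if every $G_j$ is nonnegative then every $G_j$ is zero.
\end{remark}

\section{A Short Proof of Arbitrage-Freeness} \label{sec:proof}
Let $\overline{\vect{p}}_{-i} = \frac{1}{m - 1} \sum_{k \neq i} \vect{p}_k$, and let $\overline{\vect{p}}_{-i, j}$ be its $j$-th coordinate. For $\alpha \in \RR$, the contract function of Neyman and Roughgarden is
\begin{equation} \label{eq:contract}
\Pi_i(\vect{P}; j) = s_\qu(\vect{p}_i; j) - (m - 1)^2 s_\qu(\overline{\vect{p}}_{-i}; j) + \alpha \overline{\vect{p}}_{-i, j}.
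\end{equation}

\begin{theorem}[Neyman and Roughgarden] \label{thm:main}
If $\alpha < 0$ or $\alpha \ge 2(m - 1)^2 n$, then the contract function in Equation~\ref{eq:contract} is strictly proper and arbitrage-free.
\end{theorem}

The idea can be seen when $m = 2$. The two payments then add up to $\alpha(p_{1, j} + p_{2, j})$, whose sum over $j$ is always $2\alpha$. A joint deviation therefore has $\sum_j G_j = 0$, and Remark~\ref{rem:weights} applies with equal weights. For more experts, we let the weights depend on the deviation.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Only the first term of Equation~\ref{eq:contract} involves $\vect{p}_i$, so $\Pi$ inherits strict properness from $s_\qu$. In particular, a deviation by a single expert $i$ has $\sum_j p_{i, j} G_j < 0$ and is not an arbitrage.

Consider a deviation by a coalition $C$ of size $c \ge 2$. Let $\lambda_i = 1 - \frac{1}{c - 1}$ for $i \in C$ and $\lambda_i = 1$ for $i \notin C$. Our weights are the coordinates of
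\[\vect{z} = \sum_{i = 1}^m \lambda_i (\vect{p}_i + \vect{q}_i) - t \vect{1}, \qquad \text{where } t = \frac{\alpha}{(m - 1)n}.\]

\emph{The weights have one sign.} The $\lambda_i$ are nonnegative and sum to $m - \frac{c}{c - 1}$, so for each $j$,
\begin{equation} \label{eq:sign}
0 \le z_j + t \le 2 \sum_{i = 1}^m \lambda_i < 2(m - 1).
\end{equation}
The hypothesis says that $t < 0$ or $t \ge 2(m - 1)$. Hence the $z_j$ are all positive or all negative.

\medskip
\emph{The weighted gains sum to zero.} Fix an outcome $j$. Up to an additive constant, $\Pi_i(\vect{P}; j)$ equals
\[\Big\lVert \sum_{k \neq i} (\vect{p}_k - \delta_j) \Big\rVert^2 - \norm{\vect{p}_i - \delta_j}^2 + nt \sum_{k \neq i} \vect{p}_k \cdot \delta_j.\]
Let $\vect{v}_i = \vect{q}_i - \vect{p}_i$ and $\vect{u}_i = \vect{p}_i + \vect{q}_i - 2\delta_j$, and let $\vect{v}$ and $\vect{u}$ be their sums over all $m$ experts. Using $\norm{\vect{y}}^2 - \norm{\vect{x}}^2 = (\vect{y} - \vect{x}) \cdot (\vect{y} + \vect{x})$, we get
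\begin{align*}
\Pi_i(\vect{Q}; j) - \Pi_i(\vect{P}; j) &= (\vect{v} - \vect{v}_i) \cdot (\vect{u} - \vect{u}_i) - \vect{v}_i \cdot \vect{u}_i + nt (\vect{v} - \vect{v}_i) \cdot \delta_j\\
&= (\vect{v} - \vect{v}_i) \cdot (\vect{u} + nt \delta_j) - \vect{v} \cdot \vect{u}_i.
\end{align*}
Only members of $C$ change their reports, so $\sum_{i \in C} (\vect{v} - \vect{v}_i) = (c - 1)\vect{v}$. Summing over $i \in C$ therefore gives
\[\frac{G_j}{c - 1} = \vect{v} \cdot \Big(\sum_{i = 1}^m \lambda_i \vect{u}_i + nt \delta_j\Big) = \vect{v} \cdot \Big(\vect{z} + t\vect{1} - \Big(2\sum_{i = 1}^m \lambda_i - nt\Big) \delta_j\Big).\]
Since each report sums to $1$, we have $\vect{v} \cdot \vect{1} = 0$ and $2\sum_i \lambda_i - nt = \sum_\ell z_\ell$. Writing $v_\ell$ for the $\ell$-th coordinate of $\vect{v}$, we obtain
\begin{equation} \label{eq:gain}
G_j = (c - 1) \sum_\ell z_\ell (v_\ell - v_j).
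\end{equation}
Neither $\vect{z}$ nor $\vect{v}$ depends on $j$, so
\[\sum_j z_j G_j = (c - 1) \sum_{j, \ell} z_j z_\ell (v_\ell - v_j) = 0,\]
as the terms $(j, \ell)$ and $(\ell, j)$ cancel. By Remark~\ref{rem:weights}, the deviation is not an arbitrage.
\end{proof}

For example, take $m = 3$, $n = 2$ and $\alpha = -4$, with reports $(\frac12, \frac12)$, $(\frac12, \frac12)$ and $(1, 0)$. Suppose that the first two experts collude and the first switches to $(1, 0)$. Their gains are $(G_1, G_2) = (-1, 3)$, and the weights are $\vect{z} = (3, 1)$.

The weights have a geometric meaning. Rescaled to sum to $1$, they form a belief under which the midpoint $\frac12(\vect{P} + \vect{Q})$ is a stationary point of the coalition's expected reward, viewed as a function of the coalition's reports. That function has degree at most two, so it is symmetric about a stationary point and takes the same value at $\vect{P}$ as at $\vect{Q}$.

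Equations~\ref{eq:sign} and~\ref{eq:gain} hold for every real $\alpha$, so they can also be applied to the parameters that Theorem~\ref{thm:main} leaves out. This gives the following sharpening, which we prove in the appendix.

\begin{theorem} \label{thm:exact}
For $m = 2$, the contract function in Equation~\ref{eq:contract} is arbitrage-free for every $\alpha$. For $m \ge 3$, it is arbitrage-free if and only if $\alpha < 0$ or $\alpha \ge 2m(m - 2)n$.
\end{theorem}

\section{Future Directions Beyond the Quadratic Rule}
Remark~\ref{rem:weights} applies to every contract function, but our formula for the weights relies on the payments being quadratic. A principal might prefer to give each expert the incentives of some other scoring rule, and to deter collusion by adding a term that the expert cannot influence.

\begin{question}
Let $m \ge 3$. For which strictly proper scoring rules $s$ is there an arbitrage-free contract function of the form $\Pi_i(\vect{P}; j) = s(\vect{p}_i; j) + h_i\big((\vect{p}_k)_{k \neq i}; j\big)$?
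\end{question}

\appendix
\section{The Exact Range of Parameters}
\begin{proof}[Proof of Theorem~\ref{thm:exact}]
Strict properness holds for every $\alpha$, so a single expert never has an arbitrage. For $m = 2$, we saw in Section~\ref{sec:proof} that a joint deviation has $\sum_j G_j = 0$, which settles that case.

Now let $m \ge 3$. We keep the notation from the proof of Theorem~\ref{thm:main} and put $M = \frac{2m(m - 2)}{m - 1}$. We must show that an arbitrage exists exactly when $0 \le t < M$. Theorem~\ref{thm:main} covers $t < 0$.

\medskip
\textbf{Case 1:} $t \ge M$. For a deviation with $c \ge 2$, Equation~\ref{eq:sign} gives
\[z_j + t \le 2\sum_i \lambda_i = 2\Big(m - \frac{c}{c - 1}\Big) \le 2\Big(m - \frac{m}{m - 1}\Big) = M,\]
so $z_j \le 0$. If $z_j = 0$, then both inequalities are equalities. The second forces $c = m$, so every $\lambda_i$ is positive. The first then forces $\vect{p}_i = \vect{q}_i = \delta_j$ for every $i$, contrary to $\vect{P} \neq \vect{Q}$. Thus all of the weights are negative, and Remark~\ref{rem:weights} applies as before.

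\medskip
\textbf{Case 2:} $0 \le t < M$. In $\vect{Q}$, let every expert report $\delta_1$. In $\vect{P}$, let the members of $C$ instead report $(1 - \epsilon)\delta_1 + \frac{\epsilon}{n}\vect{1}$, where $0 < \epsilon < 1$. Then $v_1 - v_j = c\epsilon$ for every $j \neq 1$, and Equation~\ref{eq:gain} becomes
\[G_1 = -c(c - 1)\epsilon \sum_{\ell \neq 1} z_\ell, \qquad G_j = c(c - 1)\epsilon z_1 \quad (j \neq 1).\]
This is an arbitrage provided that $z_1 > 0$ and $z_\ell \le 0$ for all $\ell \neq 1$. If $t > 0$, take $C = [m]$. Then $\vect{z} \to M\delta_1 - t\vect{1}$ as $\epsilon \to 0$, so these conditions hold for small $\epsilon$. If $t = 0$, take $c = 2$. Then $\vect{z} = 2(m - 2)\delta_1$, and the conditions hold again. (This failure at $\alpha = 0$ was already pointed out in \cite[\S4]{nr}.)
\end{proof}
\end{document}
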